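# A SHORT PROOF THAT FICTITIOUS PLAY SOLVES A MATRIX GAME

Claude

*Autonomous unpublished manuscript*

Let $A=(a_{ij})$ be the $m\times n$ pay-off matrix of a finite two-person zero-sum game, in which the maximizing player selects a row and the minimizing player a column. The value of the game is the number[^1] $v$ such that

$$\min_j \sum_i a_{ij}x_i \;\le\; v\;\le\; \max_i \sum_j a_{ij}y_j \tag{1}$$

for all probability vectors $(x_1,\dots,x_m)$ and $(y_1,\dots,y_n)$.

Brown [1] proposed to compute $v$ by fictitious play, in which each player repeatedly makes a best reply to the whole past record of the other. Robinson [2] proved that the method converges. Her argument is an induction over the submatrices of $A$, in which portions of the play are converted into plays of smaller games. The other standard proof goes through continuous time, where the calculation is short (see [3], [4]). Returning to the discrete process then requires a compactness argument and the theory of differential inclusions (see [5], [6], and recently [7]).

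Here we prove Robinson's theorem by evaluating one double sum in two ways and applying the pigeonhole principle. No smaller game and no auxiliary process is introduced.

We keep the notation of [2]. The rows of $A$ are written $A_{i\cdot}$ and the columns $A_{\cdot j}$. The components of vectors $U(t)$ and $V(t)$ are $u_j(t)$ and $v_i(t)$, and max and min of a vector refer to its components.

**DEFINITION 1.** A *vector system* $(U,V)$ for $A$ is a pair of sequences $U(t)\in\mathbb R^n$, $V(t)\in\mathbb R^m$, $t=0,1,\dots$, with $\min U(0)=\max V(0)$ and

$$U(t+1)=U(t)+A_{i_t\cdot},\qquad V(t+1)=V(t)+A_{\cdot j_t}.$$

Here $i_t$ is the index of a largest component of $V(t)$, and $j_t$ is the index of a smallest component of $U(t)$ or of $U(t+1)$.

The two possibilities for $j_t$ give the two kinds of system in [2], simultaneous and alternating. Ties may be broken in any manner.

**THEOREM** (Robinson). *Every vector system $(U,V)$ for $A$ satisfies*

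$$\lim_{t\to\infty}\frac{\min U(t)}{t}=\lim_{t\to\infty}\frac{\max V(t)}{t}=v.$$

Two lemmas will suffice.[^2] Fix a vector system, and put

$$g(t)=\max V(t)-\min U(t),\qquad a=\max_{i,j}|a_{ij}|,\qquad N=m+n.$$

Since $g(0)=0$ and no component moves by more than $a$ in one step, $g(t)\le 2at$.

**DEFINITION 2.** Row $i$ is *eligible* in $[s,t]$ if $v_i(r)=\max V(r)$ for some integer $r$ in $[s,t]$. Column $j$ is eligible in $[s,t]$ if $u_j(r)=\min U(r)$ for some such $r$.

In either kind of system, $i_r$ and $j_r$ are eligible in $[s,t]$ whenever $s\le r<t$.

**LEMMA 1.** *Let $0\le s<t$ and $0\le h\le t-s$. If every row and column eligible in $[s,t]$ is also eligible in $[t-h,t]$, then*

$$g(t)\le g(s)+4ah.$$

**PROOF.** With $p$ and $q$ running over $s,\dots,t-1$, we have

$$\sum_p\bigl(v_{i_p}(t)-v_{i_p}(s)\bigr)=\sum_{p,q}a_{i_pj_q}=\sum_q\bigl(u_{j_q}(t)-u_{j_q}(s)\bigr).\tag{2}$$

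The outer sums have equally many terms, so some term on the left is at most some term on the right. This gives a row $i$ and a column $j$, both eligible in $[s,t]$, with

$$v_i(t)-u_j(t)\le v_i(s)-u_j(s)\le g(s).\tag{3}$$

By hypothesis, $v_i$ was a largest component of $V$ at some time in $[t-h,t]$, and $u_j$ was a smallest component of $U$ at some time in that interval. A difference of two components changes by at most $2a$ in one step. Hence

$$\max V(t)\le v_i(t)+2ah,\qquad \min U(t)\ge u_j(t)-2ah.$$

Subtracting and using (3) proves the lemma.

**LEMMA 2.** *For every positive integer $k$ and every $t\ge0$,*

$$g(t)\le 2ak^N+\frac{4at}{k}.$$

**PROOF.** For $t\le k^N$ this follows from $g(t)\le 2at$. Let $t>k^N$, and assume the inequality at all earlier times.

Count the rows and columns eligible in $[t-h,t]$ for $h=1,k,k^2,\dots,k^N$. These $N+1$ counts are nondecreasing and lie between $1$ and $N$, so two consecutive ones are equal. Thus, for some $h\ge1$ with $kh\le k^N$, the nested intervals $[t-h,t]$ and $[t-kh,t]$ have the same eligible rows and columns. By Lemma 1,

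$$g(t)\le g(t-kh)+4ah\le 2ak^N+\frac{4a(t-kh)}{k}+4ah=2ak^N+\frac{4at}{k}.$$

This proves the lemma.

Since $k$ is arbitrary, Lemma 2 gives $\limsup g(t)/t\le0$. Now $U(t)-U(0)$ is $t$ times an average of rows of $A$, and $V(t)-V(0)$ is $t$ times an average of columns. Therefore (1) gives

$$\limsup_{t\to\infty}\frac{\min U(t)}{t}\le v\le\liminf_{t\to\infty}\frac{\max V(t)}{t}.$$

Because $\max V(t)=\min U(t)+g(t)$, it follows that also

$$\limsup_{t\to\infty}\frac{\max V(t)}{t}\le v\le\liminf_{t\to\infty}\frac{\min U(t)}{t}.$$

Both quotients therefore tend to $v$, and the theorem is proved.

**REMARK.** A closer count recovers the rate $t^{-1/(m+n-2)}$ that Shapiro [9] extracted from Robinson's proof. Suppose $N\ge3$. We claim that for every positive integer $k$,

$$g(t)\le 4ak^{N-3}+\frac{4at}{k}.\tag{4}$$

As before, we use induction on $t$ and may take $t>k^{N-3}$. If all rows and columns are eligible in $[t-k^{N-3},t]$, then Lemma 1 with $s=0$ gives (4). Otherwise the $N-1$ counts for $h=0,1,k,\dots,k^{N-3}$ lie between $2$ and $N-1$, so two consecutive lengths $h,h'$ in this list have the same count. Since $h'\ge1$ and $h\le h'/k$, Lemma 1 gives $g(t)\le g(t-h')+4ah'/k$, and (4) follows. Taking for $k$ the integer part of $t^{1/(N-2)}$, we obtain

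$$\frac{\max V(t)-\min U(t)}{t}\le 12\,a\,t^{-1/(m+n-2)}\qquad(t\ge1,\ m+n\ge3).$$

For simultaneous play, no positive exponent independent of the size of the game is possible [10], [11].

[^1]: Such a number exists because $\sum_{i,j}a_{ij}x_iy_j$ always lies between the outer members of (1). Its uniqueness is von Neumann's minimax theorem, which the proof does not use.

[^2]: Eligibility, the estimate $2ah$, and the final passage from $g$ to the two limits come from [2]. Our Lemma 1 extends Robinson's Lemma 3, which is the case where $s=0$ and all rows and columns are eligible. The cancellation in (2) is the familiar skew-symmetry that keeps $g$ constant in continuous time; see, for example, [8]. Pigeonholing over scales is also a standard device. What appears to be new is to apply (2) on an interval chosen backward from $t$ by that device, which removes the induction over submatrices.
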